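# Minimax Regret Treatment Choice with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker assigns one of two treatments on the basis of an experiment with $N$ subjects and many independent, continuous covariates. Similar subjects are known to respond similarly: their success probabilities differ by at most $\kappa\,\omega(\text{distance})$, where $\omega$ is concave. The experiment may misstate conditional treatment effects by up to $b$. I determine the minimax regret of this problem, including the constant, as the sample and the number of covariates grow. It is asymptotic to

$$\frac b2+\frac\kappa2\,\mathbb E\,\omega\big(2\sqrt v\,|Z|\big),$$

where $Z$ is standard normal and $v$ is given by an explicit integer program. With $p$ covariates uniform on $[0,1]$ and $N\kappa^2=p^\alpha$ for noninteger $\alpha$, one has $v=1/(\pi^2\lceil\alpha\rceil)$.

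Regret therefore falls in steps, and on each step an optimal rule uses only indices built from certain low-order interactions. No sequential design improves on random sampling with coin-toss assignment. The proof shows that the heterogeneity which such indices cannot capture behaves like a function of Gaussian noise with variance $v$.

**Keywords:** Statistical decision theory, minimax regret, treatment choice, covariates, partial identification, Gaussian isoperimetry.

## 1 Introduction

Manski (2004) asked how finely treatment choice should be conditioned on covariates. The exact answers that followed are extreme. If a continuous covariate can have any effect, a rule that discards the data achieves minimax regret (Stoye (2009)). If its total effect is bounded, a rule that discards the covariate does (Stoye (2012)). Neither model says that similar subjects respond similarly, so in neither can the decision maker count on learning whom to treat.

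This paper adds that assumption and solves the resulting problem asymptotically when covariates are numerous. Treatment rules are unrestricted, no functional form or sparsity is imposed on treatment response, and the experiment may have limited validity. The outcome is a formula for minimax regret, together with a rule and a sequence of priors that attain it. The formula has Stoye's two large-sample values, $\kappa/2$ for covariates and $b/2$ for limited validity, as limiting cases. It also says which interactions should enter the rule, and identifies covariates that can be dropped.

Exact or locally exact minimax regret rules are known for a single binary decision (Hirano and Porter (2009), Yata (2021), Montiel Olea, Qiu, and Stoye (2023, 2026)). They are also known for many decisions when heterogeneity is so large that each rests on one nearest neighbor (Montiel Olea et al. (2024)). The literature on learning individualized rules supplies rates up to constants (Yang (1999), Audibert and Tsybakov (2007), Kitagawa and Tetenov (2018), Athey and Wager (2021), Koch et al. (2026)).

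The closest statistical results concern estimation under squared loss. Bizeul and Klartag (2025) find the minimax rate for Lipschitz functions of many variables, up to constants. Their lower bound uses random multilinear polynomials, as does mine. Ghorbani et al. (2021) show that the risk of kernel methods falls in steps, and Lu et al. (2024) obtain exact constants over ellipsoids. Regret is not a quadratic loss and the present state space is not an ellipsoid, so orthogonal expansions do not deliver the constant here. To my knowledge, it is new for classification and for estimation under absolute loss as well.

The proof builds on the idea that polynomials in many variables decompose into nearly Gaussian pieces (Kane (2012), De and Servedio (2013), Herry, Malicet, and Poly (2024), Jones (2026)). I prove a version that preserves moduli of continuity with the sharp constant and separates the pieces that can be learned from those that cannot.

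Section 2 describes the problem and the benchmark results. Section 3 states and interprets the findings, and section 4 concludes. Proofs are in the appendix.

## 2 Setting the Stage

### 2.1 The Decision Problem

A subject has covariates $X$ with known distribution on $\mathcal X\subset\mathbb R^p$. In the experiment, a subject with covariates $x$ who receives treatment $t\in\{0,1\}$ has a binary outcome with mean $\mu_t(x)$. Write $\Delta=\mu_1-\mu_0$, and let $|\cdot|$ be the Euclidean norm.

**Assumption 1** *For all $x,x'\in\mathcal X$ and $t\in\{0,1\}$,*

$$|\mu_t(x)-\mu_t(x')|\le\kappa\,\omega(|x-x'|),$$

*where $\kappa>0$, and $\omega:[0,\infty)\to[0,1]$ is continuous, concave, nondecreasing and not identically zero, with $\omega(0)=0$.*

Examples are the Lipschitz and Hölder bounds $\omega(u)=\min\{Lu^\beta,1\}$ with $0<\beta\le1$. Units matter: a covariate believed to be unimportant is entered on a small scale.

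The conditional treatment effect in the treatment population is a measurable function $\tau:\mathcal X\to[-1,1]$ with $|\tau-\Delta|\le b$. A perfectly valid experiment has $b=0$. I take $\kappa$, $\omega$ and $b$ to be known, with $\kappa+b\le1$. A state $s$ is any triple $(\mu_0,\mu_1,\tau)$ that obeys these restrictions.

The data are $(X_n,T_n,Y_n)_{n=1}^N$. In the *simple design*, the $X_n$ are a random sample and the $T_n$ are tosses of a fair coin. A *general design* may choose both $X_n$ and $T_n$, possibly at random, after seeing all earlier observations.

A treatment rule maps the data into a function $\delta:\mathcal X\to[0,1]$, the probability of assigning treatment 1. Writing $a=2\delta-1$, its regret is

$$R(\delta,s)=\mathbb E\big[\max\{\tau(X),0\}-\tau(X)\delta(X)\big]=\tfrac12\,\mathbb E\big[|\tau(X)|-\tau(X)a(X)\big],\tag{1}$$

where $X$ is independent of the data. Let $R_N$ be the infimum of $\sup_sR(\delta,s)$ over all general designs and all rules.

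### 2.2 Existing Results

The score $S_n=(2T_n-1)(2Y_n-1)$ has conditional mean $\Delta(X_n)$ under the simple design. Let $\bar S$ be its sample average. Two findings of Stoye (2012) are the benchmarks.

1. Suppose that $b=0$, that $X$ is continuous, and that $\omega$ is replaced by the constant 1. Then treating everybody according to the sign of $\bar S$ achieves minimax regret, which equals $\kappa/2$ once $N\kappa^2$ is large enough (his proposition 4).
2. Suppose that there are no covariates and that $0<b\le1$. Then minimax regret equals $b/2$ once $Nb^2$ is large enough (his proposition 8 and corollary 9).

The first result rests on states in which the better treatment alternates across arbitrarily small cells. Assumption 1 excludes them. With many covariates, however, Nature can still hide heterogeneity in interactions.

## 3 Introducing Many Covariates

### 3.1 The Number and Cost of Interactions

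**Assumption 2** *The coordinates of $X$ are independent and form $K$ groups. Group $k$ consists of $p_k$ coordinates with distribution $\nu_k$. Each $\nu_k$ either is a nondegenerate centered normal distribution, or is supported on a compact interval with a density that is bounded and bounded away from zero.*

Let $C_k$ be the Poincaré constant of $\nu_k$, the smallest number such that $\operatorname{Var}_{\nu_k}f\le C_k\,\mathbb E_{\nu_k}(f')^2$ for all absolutely continuous $f$. For a normal distribution it is the variance. For the uniform distribution on $[0,1]$ it is $1/\pi^2$.

The *type* of a monomial is the vector $m=(m_1,\dots,m_K)$ that counts the distinct coordinates it involves from each group. Define

$$p^m=\prod_kp_k^{m_k},\qquad e(m)=\sum_k\frac{m_k}{C_k},\qquad N^*=N\kappa^2.$$

There are on the order of $p^m$ interactions of type $m$. The cost $e(m)$ is the smallest mean squared gradient that a pure interaction of this type with unit variance can have. The number $N^*$ is the effective sample size.

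**Assumption 3** *As $N\to\infty$, the objects $\omega,\nu_1,\dots,\nu_K$ are fixed, while $\kappa$, $b$ and the $p_k$ may vary. Every $p_k\to\infty$, and $N^*/\log p\to\infty$. There is a type $m^*$ such that*

$$N^*/p^{m^*}\to0,\qquad N^*/p^m\to\infty\ \text{ whenever }e(m)<e(m^*).$$

Thus $m^*$ is the cheapest type that is too numerous to estimate. Put

$$v=1/e(m^*),\qquad \Lambda=\mathbb E\,\omega\big(2\sqrt v\,|Z|\big),\qquad Z\sim N(0,1).$$

For instance, let $N^*\to\infty$ and $p_k\asymp(N^*)^{\gamma_k}$ with $\gamma_k>0$. If no type has $\sum_km_k\gamma_k=1$, then assumption 3 holds with

$$\frac1v=\min\Big\{\sum_k\frac{m_k}{C_k}\ :\ m\in\{0,1,\dots\}^K,\ \sum_km_k\gamma_k>1\Big\}.\tag{2}$$

### 3.2 The Result and an Interpretation

**Proposition 1** *Let assumptions 1–3 hold.*

*(i) Minimax regret satisfies*

$$R_N=(1+o(1))\,\frac{b+\kappa\Lambda}{2}.$$

*(ii) This value is attained asymptotically by the simple design and the rule of section 3.3. That rule ignores every normal group with variance at most $v$.*

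*(iii) The minimax value of $\mathbb E|\hat\Delta(X)-\Delta(X)|$, over all general designs and estimators $\hat\Delta$, is $(1+o(1))\kappa\Lambda$.*

Nature's strategy is as follows. She adds up a large number of interactions of type $m^*$ with independent random signs. The sum is approximately normal, and the length of its gradient is nearly constant. After scaling and a correction on a small set, it becomes a 1-Lipschitz function $w$ with $w(X)$ approximately $N(0,v)$. She then sets

$$\Delta=\kappa\operatorname{sign}(w)\,\omega(2|w|)$$

and moves $\tau$ away from zero by a further $b$. The signs are too many to learn, so the decision maker can do no better than toss a coin and loses half of $\mathbb E|\tau|$.

The harder claim is that Nature has nothing better. She could use few covariates, nonnormal distributions, or functions that oscillate quickly along some direction. The next result says that whatever she gains in these ways can be learned.

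Call a type *low* if $e(m)<1/v$ and *high* otherwise. An *index of level $r$* is either

- a polynomial $U$ of degree at most $r$ with $\mathbb EU(X)^2\le1$, all of whose monomials have low type, or
- a single coordinate from a nonnormal group.

Let $\mathcal G_r$ consist of all functions $\psi(U_1,\dots,U_r)$, where the $U_l$ are indices of level $r$ and $\psi:\mathbb R^r\to[-2,2]$ is $r$-Lipschitz. These classes increase with $r$. Below, expectations and norms of functions on $\mathcal X$ refer to the distribution of $X$.

**Proposition 2** *Fix $\omega,\nu_1,\dots,\nu_K$ and $v>0$. For every $r$ and $\varepsilon>0$ there is $r'=r'(r,\varepsilon)\ge r$ with the following property. For any group sizes and any $\theta:\mathcal X\to[-2,2]$ with $|\theta(x)-\theta(x')|\le2\omega(|x-x'|)$, some $g\in\mathcal G_{r'}$ satisfies*

$$\mathbb E|\theta-g|\le\Lambda+\varepsilon,\qquad|\mathbb E(\theta-g)h|\le\varepsilon\ \text{ for all }h\in\mathcal G_r\cup\{g\}.$$

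The number of indices does not depend on the number of covariates. The reason is that, in the limit, $\theta$ is a function of indices and of standard normal variables independent of them. Shifting these normal variables by one unit requires moving the covariates by at most $\sqrt v$ on average. Given the indices, $\theta$ therefore has modulus of continuity $2\omega(\sqrt v\,\cdot)$ as a function of Gaussian noise. Gaussian isoperimetry bounds the mean absolute deviation of such a function by $\Lambda$.

### 3.3 A Treatment Rule

Fix $\varepsilon\in(0,1]$. Set $M=\lceil4/\varepsilon\rceil+12$, $r_1=1$, and $r_{t+1}=r'(\lceil r_t/\varepsilon\rceil,\varepsilon)$. Let $\mathcal N_t\subset\mathcal G_{r_t}$ be a smallest $\varepsilon$-net of $\mathcal G_{r_t}$ in $L^2$ that contains 0. Choose $(\hat t,\hat g)$ to minimize

$$\mathbb Eg^2-\frac2{N\kappa}\sum_{n=1}^NS_n\big(g(X_n)-\mathbb Eg\big)+\varepsilon t\tag{3}$$

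over $t\le M$ and $g\in\mathcal N_t$. This is penalized least squares. Put $\hat\Delta=\bar S+\kappa\hat g$ and $b'=\max\{b,\varepsilon\kappa\}$, and assign treatment 1 with probability

$$\delta(x)=\frac12+\frac{\hat\Delta(x)}{2b'},\quad\text{truncated to }[0,1].\tag{4}$$

Equation (4) is Manski's (2007) fractional rule applied to the interval $\hat\Delta(x)\pm b'$. Proposition 1(ii) refers to this rule with $\varepsilon\to0$ sufficiently slowly.

### 3.4 Special Cases

Setting $K=1$ in (2) gives the following.

**Corollary 3** *Let the covariates be identically distributed with Poincaré constant $C$. If $p\to\infty$ and $N\kappa^2\asymp p^\alpha$ for a noninteger $\alpha>0$, then*

$$R_N\sim\frac b2+\frac\kappa2\,\mathbb E\,\omega\Big(2|Z|\sqrt{C/\lceil\alpha\rceil}\Big).$$

Additive indices suffice for $1<\alpha<2$, indices with pairwise interactions suffice for $2<\alpha<3$, and so on. Between consecutive integers, additional data do not reduce regret to first order. If $b=0$ and $\omega(u)=\min\{Lu,1\}$ with $L$ small, the value is close to $\kappa L\sqrt{2C/(\pi\lceil\alpha\rceil)}$. As $L\to\infty$ it tends to Stoye's $\kappa/2$. Table 1 gives intermediate cases.

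**Table 1:** Limiting minimax regret as a fraction of $\kappa/2$, for standard normal covariates, $b=0$ and $\omega(u)=\min\{Lu,1\}$.

| | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $3<\alpha<4$ |
|---|---|---|---|---|
| $L=1$ | 0.80 | 0.73 | 0.67 | 0.63 |
| $L=1/2$ | 0.63 | 0.51 | 0.44 | 0.39 |
| $L=1/4$ | 0.39 | 0.28 | 0.23 | 0.20 |

**Example 1 Pooling.** With normal covariates and $\alpha<1$, all indices are constant and $\hat\Delta=\bar S$. Complete pooling is then asymptotically optimal. This can fail for other distributions. Take uniform covariates, $b=0$ and $L=2$. In the state with $\Delta(x)=\kappa\operatorname{sign}(x_1-\frac12)\,\omega(|2x_1-1|)$, any rule that treats all subjects alike has regret $0.375\kappa$. The minimax value is about $0.351\kappa$, so the rule must look for individually influential covariates.

**Example 2 Strong and Weak Covariates.** Take about $(N^*)^{0.3}$ normal covariates with variance 1 and about $(N^*)^{0.8}$ with variance $\sigma^2<1$. Then (2) gives $1/v=\min\{4,1+\sigma^{-2}\}$. If $\sigma^2\le1/3$, minimax regret is asymptotically the same as if the weak covariates did not exist. If $\sigma^2\le1/4$, the rule disregards them, although their main effects could be estimated accurately. It nonetheless uses three-way interactions among the strong covariates.

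## 4 Conclusion

Once similar subjects are assumed to respond similarly, minimax regret gives a definite answer to the question of how much to individualize. The answer depends on the cheapest type of interaction that the sample cannot estimate. Stoye's finding that covariates with a small effect can be ignored reappears, now alongside other covariates that are used.

The analysis has limits. It is asymptotic, and because $r'$ is obtained by compactness, it provides no speed of convergence. The rule is not computationally efficient. Independence of the covariates is used throughout. Boundary cases, such as integer $\alpha$ in corollary 3, remain open. Finally, if $b/\kappa\to\infty$, the covariate term is absorbed by the error in proposition 1(i).

## A Proofs

**Preliminaries.** The letter $c$ denotes constants that do not depend on the group sizes. I use the following standard facts.

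- *Gaussian isoperimetry* (Borell (1975); independently Sudakov and Tsirelson). If a set has standard normal measure at least $\Phi(z)$, its closed $u$-neighborhood has measure at least $\Phi(z+u)$.
- *Moment comparison* (Mossel, O'Donnell, and Oleszkiewicz (2010, section 3.2)). Polynomials $F$ of bounded degree in $X$ satisfy $\|F\|_q\le c_q\|F\|_2$ for every $q<\infty$.
- *Tensorization.* A 1-Lipschitz function of $X$ has variance at most $\max_kC_k$.
- *Kantorovich–Rubinstein duality.* The smallest expected distance under a coupling of two distributions with finite means equals the largest difference in the expectations of a 1-Lipschitz function.
- *The Donsker–Varadhan inequality.* $\mathbb E_Ph\le D_{KL}(P\|P')+\log\mathbb E_{P'}e^h$.

### Two Lemmas

The first lemma combines isoperimetry with the rearrangement idea of the Korneichuk–Stechkin lemma (Korneichuk (1991)).

**Lemma A.1** *Let $f:\mathbb R^d\to\mathbb R$ satisfy $|f(z)-f(z')|\le2\omega(\sqrt v|z-z'|)$. Under the standard normal distribution, $\mathbb E|f-\mathbb Ef|\le\Lambda$.*

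*Proof.* Let $q(z)=\inf\{y:\Pr(f\le y)\ge\Phi(z)\}$. Then $q$ is bounded and nondecreasing, and $q(Z)$ is distributed like $f$. Isoperimetry gives $q(z+u)-q(z)\le2\omega(\sqrt vu)$ for $u\ge0$. In particular $q$ is continuous, so $q(t)=\mathbb Ef$ for some $t$. Hence

$$\mathbb E|f-\mathbb Ef|=2\operatorname{Cov}\big(q(Z),1\{Z>t\}\big)=2\int H\,dq,\qquad H(z)=\Phi(\min\{z,t\})\,\Phi(-\max\{z,t\}).$$

The set $\{H>y\}$ is empty for $y\ge\Phi(t)\Phi(-t)$. For smaller positive $y$, it is an interval of length

$$-\Phi^{-1}\Big(\frac y{\Phi(t)}\Big)-\Phi^{-1}\Big(\frac y{\Phi(-t)}\Big)\le-2\Phi^{-1}\Big(\frac y{\sqrt{\Phi(t)\Phi(-t)}}\Big)\le-2\Phi^{-1}(2y).$$

The first inequality holds because $u\mapsto\Phi^{-1}(e^u)$ is convex, being the inverse of the increasing concave function $\log\Phi$. The second uses $\Phi(t)\Phi(-t)\le1/4$. Integrating over the level sets of $H$,

$$2\int H\,dq\le4\int_0^{1/4}\omega\big(-2\sqrt v\,\Phi^{-1}(2y)\big)\,dy=\Lambda.\qquad\square$$

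A *form* of order $j\ge1$ is a function

$$F(x)=\sum_{i_1,\dots,i_j}f(i_1,\dots,i_j)\prod_{l=1}^j\varphi_l(x_{i_l}).\tag{5}$$

Here each slot $l$ ranges over the coordinates of one group, $\varphi_l$ is a polynomial with mean zero under that group's distribution, and the array $f$ vanishes whenever two of its arguments coincide. The type of $F$ counts its slots by group.

Let $\|f\|$ be the Euclidean norm of the array, so that $\|F\|_2\le c\|f\|$. Let $\|f\|_*$ be the largest of the following numbers:

- the Euclidean norms of the slices obtained by fixing one argument;
- the operator norms of the matrices obtained by splitting the slots into two nonempty sets.

For $j\ge2$, the numbers in the first list are bounded by the largest one in the second.

A *field* is a vector $V\in\mathbb R^p$ obtained from (5) by marking a slot $s$ and choosing a function $u$ with finite moments of all orders:

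$$V_i=u(x_i)\sum_{i_1,\dots,i_j:\ i_s=i}f(i_1,\dots,i_j)\prod_{l\ne s}\varphi_l(x_{i_l}).$$

It inherits the type and array of the form. The gradient $\nabla F$ is a sum of $j$ fields.

**Lemma A.2** *Let $V,V'$ be fields with types $m,m'$ and arrays $f,f'$.*

*(i) If $m\ne m'$, then $\mathbb E\langle V,V'\rangle=0$.*

*(ii) Suppose that either $m'=m$, or $m'_k<m_k$ for some $k$. Then the standard deviation of $\langle V,V'\rangle$ is at most $c\|f\|_*\|f'\|$, where $c$ does not depend on the arrays.*

*Proof.* The variable $W=\langle V,V'\rangle$ is a sum over pairs of tuples whose marked entries agree. A coordinate that occurs in only one tuple is unmarked and contributes an independent factor with mean zero. This proves (i).

For each group, the functions of a single coordinate that occur in $W$, together with the constants, span a fixed finite-dimensional space. Choose an orthonormal basis of it that contains 1, and expand $W$ in the product basis. This writes $W-\mathbb EW$ as a sum of boundedly many terms $H$. Each has the shape (5), with nonconstant basis functions in place of the $\varphi_l$, and has an array $h$ with $\|h\|^2\le\operatorname{Var}W$. Since $\operatorname{Var}W=\sum_H\mathbb E[WH]$, it suffices to show that $|\mathbb E[WH]|\le c\|f\|_*\|f'\|\|h\|$.

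Expand $\mathbb E[WH]$ over triples of tuples. A term vanishes if some coordinate occurs in only one of the three. Group the other terms according to which slots hold equal coordinates. Each of the boundedly many patterns contributes a constant times

$$\sum_{\mathbf a,\mathbf b,\mathbf c,\mathbf d}f(\mathbf a,\mathbf b,\mathbf d)\,f'(\mathbf a,\mathbf c,\mathbf d)\,h(\mathbf b,\mathbf c,\mathbf d),\tag{6}$$

where slots have been reordered and bold letters are possibly empty tuples. Distinctness need not be imposed in (6): any two entries occur together in one of the arrays, which vanishes if they coincide. By Cauchy–Schwarz, (6) is at most

$$\max_{\mathbf d}\|f(\cdot,\cdot,\mathbf d)\|_{op}\,\|f'\|\,\|h\|$$

in absolute value.

If $\mathbf d$ is nonempty, the maximum is bounded by the norm of a slice of $f$. If $\mathbf d$ is empty, then $\mathbf a$ contains the marked entry. Were $\mathbf b$ empty as well, we would have $m'\ge m$ and hence $m'=m$. Then $\mathbf c$ would be empty and $H$ would have order zero, which is impossible. So the maximum is at most $\|f\|_*$ in both cases. $\square$

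### Proposition 2

**Step 1: Integration by parts.** Let $\rho$ be the density of $\nu_k$ and $\varphi$ a polynomial with mean zero. Define $J\varphi(x)=\rho(x)^{-1}\int_x^\infty\varphi\rho$. This function is a polynomial in the normal case and is bounded otherwise. For locally Lipschitz $w$ with $w,w'$ of polynomial growth, $\mathbb E[\varphi w]=\mathbb E[J\varphi\cdot w']$. Taking $w'=J\varphi$ and using the Poincaré inequality gives $\mathbb E(J\varphi)^2\le C_k\mathbb E\varphi^2$.

Let $k(s)$ and $k(i)$ denote the groups of slot $s$ and of coordinate $i$. For a form $F$ of type $m$, let $V^F$ be the weighted sum over $s$ of the fields with marked slot $s$ and $u=J\varphi_s$, using the weights $1/(C_{k(s)}e(m))$. Extend this additively to sums of forms. The weights add to one, so

$$\mathbb E[F\Psi]=\mathbb E\langle V^F,\nabla\Psi\rangle\tag{7}$$

for locally Lipschitz $\Psi$ with $\Psi,\nabla\Psi$ of polynomial growth.

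If $F$ is a sum of forms of one type $m$, then $V^F_i=J_i(F-\mathbb E_iF)/(C_{k(i)}e(m))$. Here $\mathbb E_i$ integrates out $x_i$, and $J_i$ applies $J$ in that variable. Therefore

$$\mathbb E|V^F|^2\le\frac1{e(m)^2}\sum_i\frac{\mathbb E(F-\mathbb E_iF)^2}{C_{k(i)}}=\frac{\mathbb EF^2}{e(m)},$$

where the equality uses orthogonality of terms that involve different sets of coordinates. Forms of different types are orthogonal, and so are their fields by lemma A.2(i). Thus any sum of forms of high types satisfies

$$\mathbb E|V^F|^2\le v\,\mathbb EF^2.\tag{8}$$

**Step 2: Passing to a limit.** Suppose that the proposition fails for some $r,\varepsilon$. Then for each integer $\iota\ge r$ there are group sizes and a function $\theta$ for which no $g\in\mathcal G_\iota$ has the stated properties. All objects are now sequences in $\iota$, which is suppressed. Limits are taken along a fixed free ultrafilter, so that every bounded numerical sequence converges.

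By Kolmogorov's extension theorem, one probability space carries a variable $W^\circ$ for every tight sequence $W$ of functions of $X$, such that finite collections have the limiting joint distributions. Continuous relations among finitely many variables pass to the limit, and $\|W^\circ\|_2\le\lim\|W\|_2$.

In a sequence of forms, the slots and the $\varphi_l$ are fixed and $\|f\|$ is bounded. In a sequence of indices, the level is fixed. Call a form *regular* if it has high type and is either

- *diffuse*, meaning that $\|f\|_*\to0$, or
- *normal linear*, meaning that $j=1$, the group is normal and $\varphi_1(x)=x$.

Let $\mathcal B$ be the $\sigma$-algebra generated by the limits of all indices. Let $\mathcal F$ be generated by $\mathcal B$ and the limits of all regular forms. Both include the null sets. By the Arzelà–Ascoli theorem, the limit of any sequence in a fixed $\mathcal G_{r_0}$ is $\mathcal B$-measurable.

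**Step 3: Regular forms have jointly normal limits, independent of $\mathcal B$.** For regular forms $F,F'$ and an index $U$, the following hold in $L^2$:

$$\langle V^F,\nabla F'\rangle-\mathbb E[FF']\to0,\qquad\langle V^F,V^{F'}\rangle-\mathbb E\langle V^F,V^{F'}\rangle\to0,\qquad\langle V^F,\nabla U\rangle\to0.\tag{9}$$

Consider the first two claims. By (7), both concern variances. If both forms are diffuse, lemma A.2(ii) applies in at least one of the two orders. If one is diffuse and the other normal linear, it applies with the diffuse form first. If both are normal linear, the fields are nonrandom.

For the third claim, let $F$ be diffuse. A polynomial index is a constant plus finitely many forms of low type, as one sees by expanding it in products of orthonormal polynomials. A low type is smaller than a high type in some component, so both parts of lemma A.2 apply. If $U=x_i$, the inner product is $V_i^F$, whose $L^2$ norm is at most $c\|f\|_*$. Finally, if $F$ is normal linear and of high type, no index involves its group, and the inner product is zero.

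Now let $F=(F_1,\dots,F_d)$ consist of sums of regular forms, let $\Sigma=\lim\mathbb E[FF^\top]$, and let $U$ be a finite vector of indices. Following Nualart and Ortiz-Latorre (2008), apply (7) to $F_l$ and $\Psi=\exp(\mathrm i\,t\cdot F+\mathrm i\,t'\cdot U)$. By (9) and uniform integrability, the characteristic function $\phi(t,t')$ of $(F^\circ,U^\circ)$ satisfies $\nabla_t\phi=-\Sigma t\,\phi$. Thus $\phi(t,t')=e^{-t^\top\Sigma t/2}\phi(0,t')$, as claimed. This step applies to any sequence of group sizes.

**Step 4: $\theta^\circ$ is $\mathcal F$-measurable.** First consider $L^2$-bounded sequences of polynomials of bounded degree whose monomials involve at most $j$ coordinates. I show by induction on $j$ that their limits are $\mathcal F$-measurable. The case $j=0$ is trivial. For the inductive step, it suffices to treat a form of order $j$. A form of low type is a multiple of an index, so suppose that the type is high.

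Fix the slots and the $\varphi_l$. Bounded sequences of arrays, with inner product $\lim\langle f,f'\rangle$ and modulo sequences of limiting norm zero, form a Hilbert space (an ultraproduct). The map $f\mapsto F^\circ$ is linear and continuous from this space into $L^2$.

For $j=1$, call an array *simple* if it is a coordinate vector. For $j\ge2$, call it simple if it arises from a product $f'\otimes f''$ of bounded arrays on two complementary nonempty sets of slots by deleting entries with repeated arguments. An array orthogonal to all simple arrays is diffuse: test it against its largest coordinate if $j=1$, and against the leading singular vectors of each of its matrices if $j\ge2$. Every array is therefore a diffuse array plus a limit of linear combinations of simple ones. It remains to treat simple arrays.

If $j=1$, then $F=\varphi_1(x_i)$, and $x_i$ is an index or a regular normal linear form. If $j\ge2$, let $F',F''$ be the forms with arrays $f',f''$. Then $F'F''-F$ is bounded in $L^2$ by moment comparison, and each of its monomials involves fewer than $j$ coordinates. The induction hypothesis covers $F'$, $F''$ and $F'F''-F$, and hence $F$.

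Next, $\theta$ is approximated in $L^2$ by polynomials of bounded degree, uniformly in the group sizes. The function $w(x)=\inf_y\{\theta(y)+L|x-y|\}$ is $L$-Lipschitz, and

$$0\le\theta-w\le\sup_{u\ge0}\{2\omega(u)-Lu\},$$

which tends to zero as $L\to\infty$.

In one variable, the squared $L^2(\nu_k)$ distance from $f$ to the polynomials of degree at most $d$ is at most $\eta_d\,\mathbb E(f')^2$, where $\eta_d\to0$. This follows from the Hermite expansion in the normal case, and from the Arzelà–Ascoli and Weierstrass theorems otherwise. Let $w_\beta$ be the coefficients of $w$ in the product basis of orthonormal polynomials, with $\beta_i$ the degree in $x_i$. Applying the one-variable inequalities to each coordinate and summing gives

$$\sum_\beta w_\beta^2\,\#\{i:\beta_i\ge1\}\le L^2\max_kC_k,\qquad\sum_\beta w_\beta^2\,\#\{i:\beta_i>d\}\le L^2\eta_d.$$

Deleting the terms that involve more than $d$ coordinates or have some $\beta_i>d$ therefore causes a squared error of at most $L^2(\max_kC_k/d+\eta_d)$. Choosing first $L$ and then $d$ large completes the step.

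**Step 5: Transferring the modulus of continuity.** Let $F$ and $U$ be as at the end of step 3, with $\Sigma=I$. Let $\pi_U$ be the distribution of $U^\circ$, and define

$$\vartheta(z,u)=\mathbb E[\theta^\circ\mid F^\circ=z,\ U^\circ=u].$$

I claim that for $\pi_U$-almost every $u$, the function $\vartheta(\cdot,u)$ has a version that satisfies the hypothesis of lemma A.1.

Fix $h\in\mathbb R^d$ and a smooth, compactly supported $\zeta\ge0$ with $\iint\zeta\,dz\,d\pi_U=1$. With $\gamma$ the standard normal density on $\mathbb R^d$, put

$$q_t(z,u)=\zeta(z-th,u)/\gamma(z),\qquad0\le t\le1.$$

Direct differentiation gives $\partial_tq_t=(h\cdot z)q_t-h\cdot\nabla_zq_t$. By step 3 and equicontinuity, $\mathbb Eq_t(F,U)\to1$ uniformly in $t$.

Let $w$ be 1-Lipschitz on $\mathcal X$ with mean zero, so that $\|w\|_2\le c$. Put $V=V^{h\cdot F}$. By the chain rule and (9), the inner product of $V$ with the gradient of $x\mapsto q_t(F(x),U(x))$ equals $h\cdot\nabla_zq_t(F,U)+o(1)$ in $L^2$. Applying (7) with $\Psi=w\,q_t(F,U)$ therefore yields

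$$\frac d{dt}\mathbb E[w\,q_t(F,U)]=\mathbb E\big[q_t(F,U)\langle V,\nabla w\rangle\big]+o(1)\le\sqrt v\,|h|+o(1).$$

The inequality holds because, by (8) and (9), $|V|^2$ converges in $L^2$ to a constant no larger than $v|h|^2$. All errors are uniform in $t$ and $w$.

Let $P_t$ be the distribution of $X$ reweighted in proportion to $q_t(F,U)$. Integration over $t$ and Kantorovich–Rubinstein duality give a coupling of $P_0$ and $P_1$ with expected distance at most $\sqrt v|h|+o(1)$. By concavity of $\omega$,

$$|\mathbb E_{P_1}\theta-\mathbb E_{P_0}\theta|\le2\omega(\sqrt v|h|)+o(1).$$

In the limit this reads

$$\Big|\iint\big(\vartheta(z+h,u)-\vartheta(z,u)\big)\,\zeta(z,u)\,dz\,d\pi_U(u)\Big|\le2\omega(\sqrt v|h|).$$

Since $\zeta$ is arbitrary, $|\vartheta(z+h,u)-\vartheta(z,u)|\le2\omega(\sqrt v|h|)$ almost everywhere, for each $h$. By Fubini's theorem, for almost every $u$ the inequality holds for almost every $(z,h)$. Mollifications of $\vartheta(\cdot,u)$ then satisfy it everywhere, and a subsequence of them converges to the required version.

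**Step 6: The contradiction.** Let $G=\mathbb E[\theta^\circ\mid\mathcal B]$. By step 4, $\theta^\circ$ is an $L^2$ limit of variables $\vartheta(F^\circ,U^\circ)$ as in step 5, since $\Sigma=I$ can be arranged by taking linear combinations. By step 3, conditioning such a variable on $\mathcal B$ integrates out its first argument. Step 5 and lemma A.1 therefore give $\mathbb E|\theta^\circ-G|\le\Lambda$.

Since $|G|\le2$, it can be approximated in $L^2$ by Lipschitz functions, with values in $[-2,2]$, of finitely many limits of indices. So there are $r_0$ and a sequence $g\in\mathcal G_{r_0}$ with $\|g^\circ-G\|_2\le\varepsilon/4$. Then $\lim\mathbb E|\theta-g|\le\Lambda+\varepsilon/4$.

For each $\iota$, pick $h\in\mathcal G_r\cup\{g\}$ that comes within $\varepsilon/4$ of maximizing $|\mathbb E(\theta-g)h|$. Because $h^\circ$ is $\mathcal B$-measurable and bounded by 2,

$$\lim|\mathbb E(\theta-g)h|=|\mathbb E(G-g^\circ)h^\circ|\le\varepsilon/2.$$

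Thus $g$ has the stated properties for infinitely many $\iota$, including some $\iota\ge r_0$. This contradicts step 2. $\square$

### Proposition 1: Upper Bounds

Fix $\varepsilon$ and use the simple design. The function $\theta=(\Delta-\mathbb E\Delta)/\kappa$ satisfies the hypotheses of proposition 2. All estimates below are uniform in the state.

**Step 1: The nets are small.** There are finitely many low types. The polynomial indices of a fixed level form the unit ball of a space of dimension at most $c\sum_{m\text{ low}}p^m$. There are at most $p$ other indices. Because indices have bounded second moments, the outer function $\psi$ needs to be approximated only on a fixed cube, where a bounded number of candidates suffices. By the volume bound for nets of balls and assumption 3,

$$\log|\mathcal N_t|\le c\Big(\log p+\sum_{m\text{ low}}p^m\Big)=o(N^*),\qquad t\le M.$$

Without its penalty, (3) is unbiased for $\|\theta-g\|_2^2-\|\theta\|_2^2$. Its random part averages $N$ independent terms bounded by $8/\kappa$. By Hoeffding's inequality, its error exceeds $\varepsilon$ in absolute value with probability at most $2e^{-N^*\varepsilon^2/128}$. Hence, with probability tending to one, the error is at most $\varepsilon$ on all the nets. Call such a sample *good*.

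**Step 2: The fitted function is close to one supplied by proposition 2.** This is an energy increment argument, as in Lovász and Szegedy (2007). Fix a good sample. Replacing $g$ by a nearest net point changes $\|\theta-g\|_2^2$ by at most $8\varepsilon$. Therefore

$$\|\theta-\hat g\|_2^2+\varepsilon\hat t\le\|\theta-g\|_2^2+\varepsilon t+10\varepsilon\qquad\text{for all }t\le M,\ g\in\mathcal G_{r_t}.\tag{10}$$

Taking $g=0$ and $t=1$ shows that $\hat t\le4/\varepsilon+11$, so $\hat t+1\le M$.

Put $r=\lceil r_{\hat t}/\varepsilon\rceil$. By (4), $a=2\delta-1$ is a $(1/\varepsilon)$-Lipschitz function of $\hat g$, so both $a$ and $\hat g$ belong to $\mathcal G_r$. Let $g\in\mathcal G_{r_{\hat t+1}}$ be given by proposition 2. Using (10) with $t=\hat t+1$,

$$\|g-\hat g\|_2^2=\|\theta-\hat g\|_2^2-\|\theta-g\|_2^2-2\mathbb E(\theta-g)(g-\hat g)\le11\varepsilon+4\varepsilon.$$

It follows that

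$$\mathbb E|\theta-\hat g|\le\Lambda+5\sqrt\varepsilon,\qquad|\mathbb E(\theta-\hat g)a|\le5\sqrt\varepsilon.\tag{11}$$

**Step 3: Evaluating regret.** At a given $x$, write $\tau=y+(\Delta-\hat\Delta)$, so that $|y-\hat\Delta|\le b'$. If $|\hat\Delta|\ge b'$, then $ya=|y|$. Otherwise $\hat\Delta=b'a$, so $y\in[b'(a-1),b'(a+1)]$ and $|y|-ya\le b'(1-a^2)$. In both cases,

$$|\tau|-\tau a\le b'+|\Delta-\hat\Delta|-(\Delta-\hat\Delta)a.$$

Now $\Delta-\hat\Delta=\kappa(\theta-\hat g)-(\bar S-\mathbb E\Delta)$. The last term has mean absolute value at most $N^{-1/2}=o(\kappa)$. Use (11) on good samples and $|\theta-\hat g|\le4$ on the others. Averaging over samples gives

$$\sup_sR(\delta,s)\le\frac{b+\kappa\Lambda}2+6\kappa\sqrt\varepsilon+o(\kappa),\qquad\sup_s\mathbb E|\hat\Delta(X)-\Delta(X)|\le\kappa\big(\Lambda+5\sqrt\varepsilon\big)+o(\kappa).$$

A diagonal argument lets $\varepsilon\to0$. A normal group with $C_k\le v$ occurs in no low type and hence in no index, so the rule ignores it.

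### Proposition 1: Lower Bounds

**Step 1: A random polynomial.** Fix $\lambda\in(0,\sqrt v)$ and let $j=\sum_km_k^*$, which is at least 1 because $N^*\to\infty$. In each group $k$ with $m_k^*>0$, choose $m_k^*$ disjoint blocks of $\lfloor p_k/m_k^*\rfloor$ coordinates. Call the blocks $B_1,\dots,B_j$. Then $D=\prod_l|B_l|$ satisfies $N^*/D\to0$.

For each block, choose a polynomial $\varphi_l$ with mean zero and variance one, so that

$$\lambda^2\sum_l\mathbb E(\varphi_l')^2<1.$$

This is possible by the definition of the $C_k$: a linear function attains the Poincaré constant of a normal distribution, and on a compact interval polynomials are dense in $H^1$. With linear $\varphi_l$ in the normal groups, all $\varphi_l'$ and $\varphi_l''$ are bounded on the supports.

Let $\xi$ be an array of $D$ independent fair signs, and define

$$Q_\xi(x)=D^{-1/2}\sum_{i_1\in B_1,\dots,i_j\in B_j}\xi(i_1,\dots,i_j)\prod_l\varphi_l(x_{i_l}).$$

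This is a form of type $m^*$ with variance one.

For a nonempty set $A$ of slots, let $f_A$ be the array on these slots obtained from $D^{-1/2}\xi$ by summing the other slots against the $\varphi_l(x_{i_l})$. Given $x$, its entries are independent and centered, with a common variance $\sigma_A^2$ and fourth moments at most $3\sigma_A^4$. Averaging over $x=X$ gives $\mathbb E\sigma_A^4\le c\prod_{l\in A}|B_l|^{-2}$.

An $n_1\times n_2$ matrix $W$ with such entries has

$$\mathbb E\|W\|_{op}^4\le\mathbb E\operatorname{tr}(WW^\top)^2\le3n_1n_2(n_1+n_2)\sigma_A^4.$$

For the matrices of $f_A$, this averages to at most $c(1/n_1+1/n_2)$. If $A=\{l\}$, the expected sum of the fourth powers of the entries is at most $c/|B_l|$. Hence

$$\eta(\xi,X):=\max_A\|f_A\|_*\to0\quad\text{in probability}.\tag{12}$$

In particular, $\|D^{-1/2}\xi\|_*\to0$ in probability. By lemma A.2(ii), $|\nabla Q_\xi(X)|^2$ converges in probability to its mean $\sum_l\mathbb E(\varphi_l')^2$.

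**Step 2: Making it Lipschitz.** Let $d_l=(\varphi_l(y_i)-\varphi_l(x_i))_{i\in B_l}$, so that $|d_l|\le c|y-x|$. By multilinearity, $Q_\xi(y)-Q_\xi(x)$ is the sum over nonempty $A$ of $f_A$ applied to $(d_l)_{l\in A}$. Terms with $|A|\ge2$ are at most $c\eta|y-x|^{|A|}$ in absolute value. By Taylor's theorem, the remaining terms add up to $\nabla Q_\xi(x)\cdot(y-x)$, with error at most $c\eta|y-x|^2$. Thus

$$|Q_\xi(y)-Q_\xi(x)|\le\Big(|\nabla Q_\xi(x)|+c\,\eta(\xi,x)(1+|y-x|)^j\Big)|y-x|.\tag{13}$$

Let $\mathcal X_\xi$ be the set of $x$ at which

$$\lambda|Q_\xi(x)|\le L_N\quad\text{and}\quad\lambda\big(|\nabla Q_\xi(x)|+c\,\eta(\xi,x)(1+2L_N)^j\big)\le1.$$

If $L_N\to\infty$ slowly enough, step 1 gives $\Pr(X\in\mathcal X_\xi)\to1$. On $\mathcal X_\xi$, the function $\lambda Q_\xi$ is 1-Lipschitz: use (13) for points within distance $2L_N$, and the bound $L_N$ for points farther apart. By McShane's theorem, it extends to a 1-Lipschitz function $w_\xi$ on $\mathcal X$.

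Put $\chi(u)=\operatorname{sign}(u)\,\omega(2|u|)$. Then $|\chi(u)-\chi(u')|\le2\omega(|u-u'|)$, by subadditivity of $\omega$ when the signs agree and by concavity when they differ. Therefore

$$\Delta=\kappa\chi(w_\xi),\qquad\mu_1=\frac{1+\Delta}2,\qquad\mu_0=\frac{1-\Delta}2,\qquad\tau=\Delta+b\operatorname{sign}(Q_\xi)$$

is a state for every $\xi$. This defines the prior.

**Step 3: The data reveal almost nothing about $Q_\xi(X)$.** Fix any general design. Compare the distribution of the data given $\xi$ with the one in which all outcomes are fair coins. Each outcome contributes at most $\sup\Delta^2\le\kappa^2$ to the Kullback–Leibler divergence, and the design contributes nothing. Hence the mutual information between $\xi$ and the data is at most $N^*$.

Let $\xi'$ be a second draw from the posterior, conditionally independent of $\xi$ given the data. The mutual information between $\xi$ and $\xi'$ is also at most $N^*$. For independent sign arrays, $\mathbb E\exp(\langle\xi,\xi'\rangle^2/4D)\le\mathbb Ee^{Z^2/4}=\sqrt2$. The Donsker–Varadhan inequality therefore gives

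$$\mathbb E\big(\langle\xi,\xi'\rangle/D\big)^2\le4(N^*+1)/D\to0.$$

The ratio $\langle\xi,\xi'\rangle/D$ is the covariance of $Q_\xi(X)$ and $Q_{\xi'}(X)$. By this and (12), there are sets of pairs $(\xi,\xi')$, with probability tending to one, on which the covariance and both norms $\|\cdot\|_*$ tend to zero uniformly. For any sequence of pairs from these sets, step 3 of the proof of proposition 2 shows that $(Q_\xi(X),Q_{\xi'}(X))$ converges in distribution to two independent standard normals. This holds along every free ultrafilter and hence in the ordinary sense.

Consequently, if $\psi$ is bounded, odd and continuous away from zero,

$$\mathbb E\Big(\mathbb E\big[\psi(Q_\xi(X))\mid\text{data},X\big]\Big)^2=\mathbb E\big[\psi(Q_\xi(X))\,\psi(Q_{\xi'}(X))\big]\to0,\tag{14}$$

uniformly over designs.

**Step 4: Evaluating the Bayes risk.** With probability tending to one, $\Delta(X)=\kappa\chi(\lambda Q_\xi(X))$. Applying (14) to $\chi(\lambda\,\cdot)$ and to the sign function shows that $\mathbb E[\tau a]=o(\kappa+b)$ uniformly over rules. Moreover,

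$$\mathbb E|\tau|\ge\mathbb E[\tau\operatorname{sign}(Q_\xi)]=b+\kappa\,\mathbb E\,\omega(2\lambda|Z|)+o(\kappa).$$

By (1), $2R_N\ge b+\kappa\,\mathbb E\,\omega(2\lambda|Z|)-o(\kappa+b)$. Letting $\lambda\uparrow\sqrt v$ and noting that $\Lambda>0$ completes the proof of (i) and (ii).

For (iii), truncating an estimator to $[-\kappa,\kappa]$ cannot increase its risk under this prior. For a truncated estimator, (14) gives

$$\mathbb E|\Delta-\hat\Delta|\ge\mathbb E\big[(\Delta-\hat\Delta)\operatorname{sign}(Q_\xi)\big]=\kappa\,\mathbb E\,\omega(2\lambda|Z|)+o(\kappa).$$

Again let $\lambda\uparrow\sqrt v$. $\square$
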